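\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Sampling versus Expectation in\\ Simplified Stochastic Feedforward Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Simplified stochastic feedforward neural network (Simplified-SFNN) is defined through expectations over binary random units, but it is run with averages over $M$ samples. We ask whether the two versions have the same capacity, and show that the sampled one can have exponentially more. With $P$ parameters and exact expectations, the largest VC dimension is $\Theta(P^2)$, and two hidden layers attain it. With $M$ samples and shortcut connections, the number of points that can be shattered with bounded error is $\Theta(P^2\log 2M)$ until $M$ is doubly exponential in $P$. For every larger finite $M$ it is $2^{\Theta(P)}$, even without shortcuts. At any fixed depth it is $\Theta(P\min\{P,\log PM\})$. The reason for the gap is that sample counts are integers. A sampled network with $O(\log n)$ parameters can use them to compute a sawtooth with $2^n$ teeth, which takes $\Omega(n)$ parameters with exact expectations at any depth. To prove an upper bound independent of $M$, we replace the samples, from the top layer down, by Poisson and Gaussian variables that the remaining layers cannot distinguish from them.
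\end{abstract}

\section{Introduction}

Stochastic feedforward neural networks (SFNNs) \cite{Neal,Raiko} contain binary random units, which make them harder to train than deterministic deep neural networks (DNNs). Lee, Kim, Chong and Shin \cite{Lee} introduced Simplified-SFNN as a model between the two. Each of its stochastic layers is followed by a layer that takes an expectation over the random units and multiplies it by a gain. They proved that, with large gains, this model reproduces any DNN of the same architecture to arbitrary accuracy on a given dataset. They also observed that it acts as a regularizer, including inside residual networks.

Their theorems concern exact expectations. Their training and inference replace each expectation by an average over $M$ samples, typically $20$ and $500$, respectively. For fixed parameters, the sampled network converges to the exact one as $M\to\infty$. However, the gains are unbounded, so later layers can amplify the sampling error and compute with it. This suggests a question: \emph{how does the capacity of Simplified-SFNN depend on the number of samples, and does it approach that of the exact model?}

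One might expect the sampled network to be the weaker of the two, since Gaussian noise of fixed variance is known to reduce capacity \cite{PA22,PA23}. We find the opposite.

\medskip
{\bf Contribution.}
We determine the capacity of Simplified-SFNN with $P$ parameters for every $M$, up to a constant factor, or up to a constant in the exponent when the capacity is exponential (Theorem~\ref{thm:main}). It grows like $P^2\log M$, saturates at $2^{\Theta(P)}$, and falls back to $\Theta(P^2)$ at $M=\infty$. For comparison, ReLU-DNNs of any depth have VC dimension $O(P^2)$ \cite{GJ}.

We then study depth (Theorems~\ref{thm:lower} and~\ref{thm:upper}). A single exact expectation already gives VC dimension $\Theta(P^2)$, for which a ReLU-DNN needs $\Omega(P/\log P)$ layers \cite{BHLM}. Sampling improves on this order only when the depth grows. Finally, we separate the two versions exponentially on an explicit function and on the approximation of Lipschitz functions (Theorem~\ref{thm:approx}). In particular, no transfer of polynomial size exists from sampled networks to exact ones or to ReLU-DNNs.

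\section{Two Forward Passes for Simplified-SFNN}

\subsection{Preliminaries for Simplified-SFNN}

We use the ReLU $f(u)=\max\{u,0\}$ and the sigmoid $s(u)=1/(1+e^{-u})$, as in \cite{Lee}. A hidden layer is \emph{ordinary}, \emph{stochastic} or \emph{averaging}. The last two types come in pairs, with the averaging layer directly above the stochastic one. For a given layer, let $\mathbf z$ collect the input $\mathbf x$ and the values of all earlier ordinary and averaging units.

An ordinary unit outputs $f(\mathbf W_i\mathbf z+b_i)$. A stochastic layer with $N$ units and gain $\alpha>0$ defines a product distribution $q$ on $\{0,1\}^N$ by
\begin{equation}\label{eq:stoch}
p_i=\min\{\alpha f(\mathbf W_i\mathbf z+b_i),1\},\qquad
q_{\mathbf h}=\prod_{i=1}^N p_i^{h_i}(1-p_i)^{1-h_i}.
\end{equation}
Unit $j$ of the averaging layer above it, which has gain $\alpha'>0$, outputs
\begin{equation}\label{eq:avg}
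f\Big(\alpha'\Big(\sum_{\mathbf h}\nu_{\mathbf h}S_{j,\mathbf h}-\frac12\Big)\Big),
\qquad S_{j,\mathbf h}=s(\mathbf W_j\mathbf h+b_j).
\end{equation}
In the \emph{exact} forward pass, written $M=\infty$, we set $\nu=q$. In the \emph{sampled} forward pass, $\nu$ is the empirical distribution of $M$ fresh independent samples from $q$. The output $y(\mathbf x)$ is an affine function of the final vector $\mathbf z$.

An architecture fixes the input dimension, the layers, and which weights are present. Shortcut connections are allowed, as in the residual networks of \cite{Lee}. We call an architecture \emph{plain} if each layer reads only the preceding one. The parameters are the weights, biases and gains. Every unit has a bias, so a network with $P$ parameters has at most $P$ units and layers.

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\|t\|$ for the distance from $t\in\R$ to the nearest integer.

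\subsection{Capacity and earlier work}

An architecture \emph{shatters} a finite set $D$ if, for every labeling $\tau:D\to\{0,1\}$, some choice of parameters satisfies
\[
\Pr\big[\one\{y(\mathbf x)>0\}=\tau(\mathbf x)\big]\ge 2/3\qquad\text{for all }\mathbf x\in D.
\]
Let $V(P,L,M)$ be the largest size of a set shattered, using $M$ samples, by an architecture with at most $P$ parameters and $L$ hidden layers. Let $V(P,M)=V(P,P,M)$ be the capacity at unrestricted depth. For $M=\infty$ these are ordinary VC dimensions.

For ReLU-DNNs, the largest VC dimension is $O(PL\log P)$ at depth $L$ and $\Theta(P^2)$ at unrestricted depth \cite{GJ,BHLM}. The lower bounds extract bits from real weights \cite{BMM}. Bartlett et al.\ \cite{BHLM} showed that this method is limited by the cost of computing $t\bmod 2$, which needs $\Omega(n)$ parameters for $n$-bit inputs. We use the same encoding of labels in weights, and sampling removes this barrier. A floor activation is known to remove it too \cite{SYZ}, but our networks have no such activation.

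On the stochastic side, universal approximation by SFNNs is studied in \cite{MM}. Sieradzki et al.\ \cite{Coin} separate randomized networks exponentially from deterministic networks with two layers, whereas our separation holds against every depth. Sabato and Tishby \cite{ST} show that pooling a classifier over bags of $M$ instances multiplies its VC dimension by $O(\log M)$. Our $M$-dependent upper bounds combine this idea with the counting arguments of \cite{GJ,BMM}. The lower bounds and the bound independent of $M$ are the main new steps.

\section{Capacity of Simplified-SFNN}

\subsection{Networks of unrestricted depth}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for all sufficiently large $P$,
\[
V(P,M)=
\begin{cases}
\Theta(P^2\log 2M) & \text{if } 1\le \log 2M\le 2^{c_0P},\\
2^{\Theta(P)} & \text{if } 2^{c_0P}<\log 2M<\infty,\\
\Theta(P^2) & \text{if } M=\infty.
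\end{cases}
\]
The implied constants are absolute. The last two cases also hold for plain architectures.
\end{theorem}

The proof is given in Section~\ref{sec:pmain}. The theorem says that the capacity is discontinuous at $M=\infty$. This is consistent with the law of large numbers, because the parameters that achieve the lower bounds depend on $M$.

\subsection{Why does sampling help?}

Suppose that a unit holds a number $t\in[0,R]$, where $R\le M$. A stochastic unit with firing probability $t/M$ fires $K\sim\Bin(M,t/M)$ times, and the residual update
\[
t\ \longmapsto\ t-K
\]
costs a constant number of parameters. In the exact forward pass, $K$ is replaced by $t$ and the result is zero. In the sampled forward pass, the result has size $O(\sqrt R)$ with high probability. It also has the same fractional part as $t$, because $K$ is an integer. Each update therefore halves the number of digits before the binary point and preserves all digits after it. As in interpolation search \cite{PIA}, $O(\log\log R)$ updates reduce the range to a constant.

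The upper bound shows that this doubly exponential growth is the limit. If the layers above a sample count cut each line into at most $Q$ pieces, they cannot detect that the count is an integer once its standard deviation is much larger than $Q$. Hence $\log Q$ grows by at most a constant factor per layer, starting from $O(LP)$.

\section{Extensions}

\subsection{Extension to bounded depth}

In this subsection, $P$ is sufficiently large and $2\le L\le P$.

\begin{theorem}\label{thm:lower}
(a) For $1\le M\le\infty$,
\[
V(P,2,M)\ge cP\min\{P,\log 2M\}.
\]
For $M\ge 2^{10}$, this is attained by a plain network with two inputs, one stochastic layer and one averaging unit.

(b) For finite $M$,
\[
V(P,L,M)\ge cP\min\{L\log 2M,\ 2^{cL}\}.
\]
Plain networks attain $cP\min\{\log 2M,\ 2^{cL}\}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
We have $V(P,\infty)\le CP^2$. For finite $M$,
\[
V(P,L,M)\le CP\min\{L\log PM,\ \ P\log 2M,\ \ 2^{CL}P\}.
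\]
\end{theorem}

These bounds match in two further regimes.

\begin{corollary}\label{cor}
For fixed $L\ge2$, uniformly in $1\le M\le\infty$,
\[
V(P,L,M)=\Theta\big(P\min\{P,\log PM\}\big).
\]
If $P\le M<\infty$ and $C\log\log M\le L\le P$, then $V(P,L,M)=\Theta(PL\log M)$.
\end{corollary}

\subsection{Extension to function approximation}

Let $\mathcal E(P,M)$ be the infimum of all $\varepsilon$ for which some architecture with at most $P$ parameters has the following property. For every $1$-Lipschitz $g:[0,1]\to[0,1]$, there are parameters with $\Pr[|y(x)-g(x)|\le\varepsilon]\ge2/3$ for all $x\in[0,1]$. For ReLU-DNNs, the optimal error is of order $P^{-2}$ \cite{Yar}.

\begin{theorem}\label{thm:approx}
(a) Let $n\ge2$ and $2^n\le M<\infty$. There is a sampled network with $O(\log n)$ parameters that outputs exactly $\|t\|$ with probability at least $0.9$, for each $t\in[0,2^n]$. An exact network that approximates $\|t\|$ within $1/5$ on $[0,2^n]$ has $\Omega(n)$ parameters.

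(b) We have $\mathcal E(P,\infty)=\Omega(P^{-2})$, while $\mathcal E(P,M)=2^{-\Theta(P)}$ for all $2^{2^P}\le M<\infty$.
\end{theorem}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{sec:pmain}

All upper bounds follow from Theorem~\ref{thm:upper}. Let $c$ be the constant of Theorem~\ref{thm:lower}(b). If $\log 2M\le 2^{cL/2}$, then $L\log 2M=O(2^{cL})$, so $V(P,L,M)=\Omega(PL\log 2M)$. This proves the second claim of the corollary. With $L=P$ and $c_0=c/2$, it also proves the first case of the theorem. The second case follows from the bound for plain networks with $L=P$, and the third from Theorem~\ref{thm:lower}(a).

For the first claim of the corollary, Theorem~\ref{thm:lower}(a) leaves only the bound $\Omega(P\log P)$ to be shown. Maass \cite{Maass} proved that threshold networks with two hidden layers and $O(P)$ weights can have VC dimension $\Omega(P\log P)$. On any finite set of values $u$,
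\begin{equation}\label{eq:thr}
\one\{u\ge0\}=f(u/\epsilon+1)-f(u/\epsilon)\qquad\text{for small enough }\epsilon>0.
\end{equation}
Thus two ordinary layers achieve the same order. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We first state the key lemma, which is proved in Section~\ref{sec:pmod}.

\begin{lemma}\label{lem:mod}
Let $R\ge4$, let $M$ be finite, and let $F\subset[0,R]$ be finite. There is a sampled network with
\[
O\Big(\frac{\log R}{\log 2M}+\log\log R\Big)
\]
parameters that outputs $\|t\|$ with probability at least $0.9$, for each $t\in F$. Moreover:
\begin{itemize}
\item[(i)] If $M\ge R$, one network works for all $t\in[0,R]$. On the same event of probability at least $0.9$, a fixed unit of it holds a number $t'\in[0,2^{24}]$ with $t-t'\in\Z$.
\item[(ii)] If $M\ge R^6$, a plain network of this size outputs $\|t\|$ within $0.01$ with probability at least $0.9$.
\end{itemize}
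\end{lemma}

\noindent{\bf Part (b).}
We shatter the $AB$ points $8^b\mathbf e_a\in\R^A$, where $a\in[A]$, $b\in[B]$ and $\mathbf e_a$ is a standard basis vector. Given labels $\tau(a,b)$, let
\[
u_a=\frac12\sum_{k=1}^B\tau(a,k)8^{-k}.
\]
The first layer is the single unit $t=f(\mathbf u\cdot\mathbf x)$. At the point $8^b\mathbf e_a$, it equals an integer, plus $\tau(a,b)/2$, plus a number in $[0,1/14]$. Hence $\|t\|\le1/14$ if the label is $0$, and $\|t\|\ge3/7$ if it is $1$. Over all points and labelings, $t$ takes finitely many values in $[0,8^B]$. We apply Lemma~\ref{lem:mod} to this set and subtract $1/4$ from the output.

Take $A=\lfloor P/2\rfloor$ and $B=\lfloor c\min\{L\log 2M,2^{cL}\}\rfloor$, with $c$ small. If $L$ exceeds a constant, then $B\ge1$ and the network of the lemma has at most $L/2-1$ parameters, and so at most that many layers. Both budgets are therefore met. For plain networks, take $B=\lfloor c\min\{\log M,2^{cL}\}\rfloor$ and use (ii). In the remaining cases, $L$ is bounded or, for plain networks, $M$ is bounded. The claim is then $\Omega(P)$, which affine classifiers attain.

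\medskip
\noindent{\bf Part (a).}
For $M<2^{10}$, affine classifiers again suffice. Otherwise, we shatter the grid $[A]\times[B]\subset\R^2$. We pack several equations into the digits of one, as in the classical reduction to subset sum \cite{Karp}. All gains are $1$.

Let $(a,b)$ be the input. For each $i\in[A]$, take two stochastic units $g_i$ and $g_i'$ with affine arguments $a-i+1$ and $(a-i+1)/2$. With $g_{A+1}=0$, put
\[
\zeta_i=2g_i'-g_i-g_{i+1}.
\]
Then $\zeta_i=0$ for $i\ne a$, and $\zeta_a$ is a uniform sign. Construct $\zeta'_1,\dots,\zeta'_B$ from $b$ in the same way. Another $B$ units with firing probability $1/2$ provide uniform signs $\epsilon_1,\dots,\epsilon_B$. Define
\[
U_i=5^{B+1}+\sum_{k=1}^B(2\tau(i,k)-1)5^k,\qquad U'_k=5^{B+1}+2\cdot5^k,
\]
and consider the following affine function of the stochastic units:
\[
X=\sum_iU_i\zeta_i+\sum_kU'_k\zeta'_k+\sum_k5^k\epsilon_k
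 =U_a\zeta_a+U'_b\zeta'_b+\sum_k5^k\epsilon_k .
\]
If $\zeta_a=\zeta'_b$, then $|X|\ge2\cdot5^{B+1}-2\sum_k5^k>0$. If $\zeta_a=1$ and $\zeta'_b=-1$, then
\[
X=\sum_{k=1}^B\big(2\tau(a,k)-1-2\cdot\one\{k=b\}+\epsilon_k\big)5^k.
\]
The coefficients are integers of absolute value at most $4$, so $X=0$ only if all of them vanish. This happens for exactly one choice of $(\epsilon_k)$ if $\tau(a,b)=1$, and for none otherwise. The case $\zeta_a=-1$, $\zeta_b'=1$ is symmetric. Thus $\Pr[X=0]=2^{-B-1}\tau(a,b)$. Since $X$ has a symmetric distribution,
\[
\Pr[X\ge0]=\tfrac12+2^{-B-2}\tau(a,b).
\]

Let the averaging unit apply $s$ to $\Lambda(X+1/2)$. Since $X$ is an integer, for large $\Lambda$ this is within $2^{-B-5}$ of $\one\{X\ge0\}$. Let $y$ be the value of the unit minus $2^{-B-3}$. If $M\ge4^{B+4}$, Chebyshev's inequality bounds the sampling error by $2^{-B-4}$ with probability at least $3/4$, and then $y$ has the correct sign.

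The network has $4(2A+3B)+5$ parameters. It remains to take $A=\lfloor P/25\rfloor$ and $B=\min\{A,\lfloor\frac12\log M\rfloor-4\}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pupper}

We need two definitions and three lemmas. The lemmas are proved in Sections~\ref{sec:pcount}--\ref{sec:psampler}.

A \emph{sign procedure} computes a Boolean function of real variables in $r$ rounds. Round $i$ reads the signs, in $\{-,0,+\}$, of at most $T_i$ polynomials of degree at most $T_i$, where $T_i\ge2$. The polynomials may depend on the signs read earlier, and the output is a function of all the signs. The \emph{cost} of the procedure is $\Gamma=\sum_i\log T_i$. Single points count as intervals below.

\begin{lemma}\label{lem:count}
(i) The set accepted by a sign procedure of cost $\Gamma$ meets every line in a union of at most $2^{4\Gamma}$ intervals.

(ii) Consider $m$ sign procedures on $\R^P$ that depend on a random seed and have common bounds $T_1,\dots,T_r$. Suppose that for every $\tau\in\{0,1\}^m$ there is a $\theta$ at which, for each $k$, the $k$-th procedure returns $\tau_k$ with probability at least $0.6$. Then $m\le CP(\Gamma+r\log 2r)$.
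\end{lemma}

We replace the weights and biases of averaging units by their exponentials, and call the resulting parameter vector $\theta$. Then $S_{j,\mathbf h}=\phi/(1+\phi)$, where $\phi>0$ is a monomial of degree at most $P$ in $\theta$. Clearing the positive denominators gives the following fact.
\begin{itemize}
\item[($*$)] A polynomial of degree $d$ in $\theta$ and in $k$ of the quantities $S_{j,\mathbf h}$ has the same sign as a polynomial in $\theta$ of degree at most $d(1+kP)$.
\end{itemize}

A \emph{sampler of order $T$} for a stochastic layer with $N$ units is a vector $\tilde\nu(p,\omega)\in\R^{2^N}$, used in \eqref{eq:avg} in place of $\nu$, where $\omega$ is an independent random seed. For fixed $\omega$, it reads the signs of at most $T$ polynomials of degree at most $N$ in $p$, and then returns
\[
\tilde\nu_{\mathbf h}=F_{\mathbf h}/\mu^2 .
\]
Here $\mu$ is a polynomial of degree at most $N$ in $p$ that is positive whenever these signs occur. Each $F_{\mathbf h}$ is a polynomial of degree at most $4N$ in the $2N+1$ radicals $\sqrt{p_i}$, $\sqrt{1-p_i}$ and $\sqrt\mu$. Both may depend on the signs and on $\omega$.

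\begin{lemma}\label{lem:elim}
Suppose that the last $k$ stochastic layers use samplers of orders $T^{(1)},\dots,T^{(k)}\ge1$, and fix their seeds. In each of the following cases, $\one\{y>0\}$ is computed by a sign procedure with at most $2L+1$ rounds and cost at most $CLP+\sum_i\log T^{(i)}$.
\begin{itemize}
\item[(i)] There is no other stochastic layer, $\mathbf x$ is fixed, and the variable is $\theta$.
\item[(ii)] The variable is the vector $\nu\in\R^{2^N}$ of the preceding stochastic layer, while $\theta$ and all values below that layer are fixed.
\end{itemize}
The bounds for the rounds depend only on the architecture and the orders.
\end{lemma}

\begin{lemma}\label{lem:sampler}
For every finite $M$, every $N,Q\ge1$ and every $0<\delta<1$, there is a sampler of order at most $(C2^NQ/\delta)^9$ with the following property. For all $p\in[0,1]^N$, and all Borel sets $\mathcal A$ that meet every line in a union of at most $Q$ intervals,
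\[
\big|\Pr[\nu\in\mathcal A]-\Pr[\tilde\nu\in\mathcal A]\big|\le\delta .
\]
\end{lemma}

Note that the order in Lemma~\ref{lem:sampler} does not depend on $M$.

\medskip
\noindent{\bf Exact expectations.}
Each unit selects a linear piece of $f$, or of the clipping in \eqref{eq:stoch}, by at most two sign tests. So there are at most $9^P$ histories of signs. Along a history, every test is a polynomial in $(\mathbf x,\theta,S)$. An ordinary layer raises the degree $d$ by one, and a stochastic layer with its averaging layer raises it to at most $N(d+2)+2$. The widths sum to at most $P$, so all degrees are $2^{O(P)}$.

There are at most $P2^P$ quantities $S_{j,\mathbf h}$. We apply ($*$) and read the tests of all histories at once. This is a one-round procedure in $(\mathbf x,\theta)$ of cost $O(P)$. Lemma~\ref{lem:count}(ii) gives $V(P,\infty)\le CP^2$.

\medskip
\noindent{\bf The bounds that depend on $M$.}
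Generate bit $i$ of sample $k$ as $\one\{\alpha(\mathbf W_i\mathbf z+b_i)>\omega_{ik}\}$, with independent $\omega_{ik}$ uniform on $(0,1)$. Fix $\mathbf x$ and these seeds. Each hidden layer, and the output, takes one round of at most $PM$ tests. Given the earlier signs, all earlier vectors $\nu$ are constant and have at most $M$ nonzero entries. Each test thus has degree $O(L)$ in $\theta$ and in at most $PM$ of the $S_{j,\mathbf h}$. By ($*$), the cost is $O(L\log PM)$, and Lemma~\ref{lem:count}(ii) gives the first bound.

The tests of one unit compare a single number with at most $M$ constants, so they have at most $2M+1$ outcomes. There are therefore at most $(2M+1)^P$ histories. Reading all their tests at once is a one-round procedure of cost $O(P\log 2M)$, which gives the second bound.

\medskip
\noindent{\bf The bound independent of $M$.}
Let $\delta=1/(20L)$. We replace the stochastic layers by samplers, from the last to the first. After $k$ replacements, let
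\[
\Gamma_k=CLP+\sum_{i\le k}\log T^{(i)}
\]
be the cost bound of Lemma~\ref{lem:elim}.

Consider the next stochastic layer. Fix $\theta$ and $\mathbf x$, and condition on the randomness below this layer and the seeds above it. By Lemmas~\ref{lem:elim}(ii) and~\ref{lem:count}(i), the set of $\nu$ for which $y>0$ meets every line in at most $Q=2^{4\Gamma_k}$ intervals. We insert the sampler of Lemma~\ref{lem:sampler} for this $Q$. It changes $\Pr[y>0]$ by at most $\delta$, for every $\theta$ and $\mathbf x$. Its order satisfies
\[
\log T^{(k+1)}\le 9\big(\log C+P+4\Gamma_k+\log 20L\big)=O(\Gamma_k).
\]
Hence $\Gamma_{k+1}=O(\Gamma_k)$, and the final cost is at most $2^{CL}P$.

If the original network shatters a set, the modified network returns each label with probability at least $2/3-L\delta>0.6$. Lemmas~\ref{lem:elim}(i) and~\ref{lem:count}(ii) now give the third bound. \qed

\subsection{Proof of Theorem \ref{thm:approx}}

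\noindent{\bf Part (a).}
The first claim is Lemma~\ref{lem:mod}(i). For an exact network, the one-round procedure of Section~\ref{sec:pupper} and Lemma~\ref{lem:count}(i) show that $\{t:y(t)>1/4\}$ is a union of $2^{O(P)}$ intervals. Within $[0,2^n]$, this set must contain every point of $\Z+1/2$ and no integer. Hence $P=\Omega(n)$.

\medskip
\noindent{\bf Part (b).}
Any choice of the values $\frac12\pm\frac1{2m}$ at the points $\frac1m,\frac2m,\dots,1$ extends to a $1$-Lipschitz function into $[0,1]$. An architecture with error below $1/(2m)$ therefore shatters these points, after a shift of its output bias. Thus $\mathcal E(P,M)\ge1/(2V(P,M)+2)$, and both lower bounds follow from Theorem~\ref{thm:upper}.

For the upper bound, let $J=\lfloor cP\rfloor$ and $\beta=2^{J+2}$. For $0\le i\le2^J$, choose $v_i\in\beta^{-1}\Z\cap[0,1/4]$ with $|4v_i-g(i2^{-J})|\le2^{-J}$. Put $u=\sum_iv_i\beta^{-i}$. This is the only parameter that depends on $g$.

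Apply Lemma~\ref{lem:mod}(i) to $t=2^Jx$. With probability at least $0.9$, the value $I=f(t-t')$ is an integer in $[0,2^J]$ with $|I-2^Jx|\le2^{24}$. Its binary digits $e_J,\dots,e_0$ are computed with $O(J)$ parameters, by repeated comparison \eqref{eq:thr} and subtraction. Starting from $w=u$, and with $\Lambda$ large, perform the updates
\[
w\leftarrow w+\big(\beta^{2^k}-1\big)f\big(w-\Lambda(1-e_k)\big),\qquad k=0,\dots,J.
\]
The result is $w=\beta^Iu$, which equals an integer, plus $v_I$, plus a number in $[0,1/\beta]$.

We have $w\le R:=\beta^{2^J}\le M$ and $\log\log R=O(J)$. A second use of Lemma~\ref{lem:mod}(i) therefore computes $4\|w\|$ with $O(J)$ parameters. With probability at least $0.8$, the output is within $O(2^{-J})$ of $g(x)$. For small $c$, the network has at most $P$ parameters. \qed

\subsection{Proof of Lemma \ref{lem:mod}}\label{sec:pmod}

Let $t\in[0,M]$. Take one stochastic unit with firing probability $t/M$, and an averaging unit with weight $1$, bias $0$ and gain $1/(s(1)-1/2)$. By \eqref{eq:avg}, its value is exactly $K/M$, where $K\sim\Bin(M,t/M)$. Thus $K$ is available to later layers at the cost of $O(1)$ parameters. The network consists of up to three stages.

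\medskip
\noindent\emph{Stage 1: from range $R$ to range $M$, when $R>M\ge64$.}
Let $\beta=\lfloor\sqrt M/4\rfloor\ge2$, $d=\lceil\sqrt M\rceil$ and $k_0=\lceil\log_\beta R\rceil$. We keep a state $(z,k)$, with $z\in[0,M]$ and $k$ a nonnegative integer, such that
\[
\beta^kz-t\in\Z .
\]
The initial state is $(t\beta^{-k_0},k_0)$. An attempt draws $K\sim\Bin(M,z/M)$ and forms $z'=\beta(z-K+d)$. If $k\ge1$ and $0\le z'\le M$, the state becomes $(z',k-1)$. Otherwise it is unchanged. The invariant is preserved in both cases.

Since $K$ has variance at most $M/4$, we have $|z-K|\le d$ with probability at least $3/4$. In that case $0\le z'\le2\beta d\le M$. The expected number of attempts needed to reach $k=0$ is thus at most $4k_0/3$. By Markov's inequality, $16k_0$ attempts suffice except with probability $1/12$.

Since $F$ is finite, only finitely many states can occur. The bit $e=\one\{k\ge1,\ 0\le z'\le M\}$ is then computed exactly by $O(1)$ units, using \eqref{eq:thr}. For large $\Lambda$, the new state is
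\[
\big(f(z'-\Lambda(1-e))+f(z-\Lambda e),\ \ k-e\big).
\]
The stage uses $O(k_0)=O(\log R/\log 2M)$ parameters.

\medskip
\noindent\emph{Stage 2: from range at most $M$ to range $2^{24}$.}
Suppose that $t\in[0,\rho]$, where $2^{24}\le\rho\le M$. Draw $K\sim\Bin(M,t/M)$ and replace $t$ by $t-K+d$, where now $d=\lceil\rho^{2/3}\rceil+1$. This changes $t$ by an integer. The variance of $K$ is at most $\rho$, so except with probability $\rho^{-1/3}$ the new value lies in $[1,2d-1]$. Also, $2d\le4\rho^{2/3}\le\rho^{3/4}$.

We repeat this step with $\rho^{3/4}$ in place of $\rho$ until the range is below $2^{24}$. This takes $O(\log\log R)$ steps. Read backwards, the failure bounds start at no more than $2^{-8}$ and decrease by a factor of at least $4$ per step. Their sum is below $0.006$.

\medskip
\noindent\emph{Stage 3: folding.}
For an integer $j\ge1$, the map $t\mapsto|t-2^{j-1}|$ sends $[0,2^j]$ to $[0,2^{j-1}]$ and preserves $\|t\|$. On $[0,1]$, we have $\|t\|=\frac12-|t-\frac12|$. Hence a plain ReLU network with $O(j)$ parameters computes $\|t\|$ on $[0,2^j]$.

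\medskip
If $M\ge R$, we use Stages 2 and 3. They do not refer to $F$, which proves (i). If $R>M\ge64$, we use all three stages, and the failure probability is at most $1/12+0.006<0.1$. If $R>M$ and $M<64$, Stage 3 alone is within the size bound.

For (ii), we remove the shortcut that carries $t$ in Stage 2. If that stage is not empty, then $R\ge2^{24}$. Add to each stochastic layer a second unit with firing probability $t/R$, together with its own averaging unit. If it fires $K'$ times, use $RK'/M$ in place of $t$. Since $M\ge R^6$, Chebyshev's inequality gives $|RK'/M-t|\le1/R$ except with probability $R^{-2}$. When both estimates hold, the new value lies in $[0,2d]$, so the ranges remain valid. There are at most $\log R$ steps. The accumulated error and the additional failure probability are therefore both below $0.01$. Since $\|\cdot\|$ is $1$-Lipschitz, (ii) follows. \qed

\subsection{Proof of Lemma \ref{lem:count}}\label{sec:pcount}

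On a line, round $i$ splits each current interval into at most $2T_i^2+1\le T_i^4$ intervals on which its signs are constant. This proves (i).

For (ii), we may assume $m\ge P$. We use Warren's bound \cite{Warren} in the form given in \cite{GJ}: any $k\ge P$ polynomials of degree at most $T$ in $P$ variables have at most $(8eTk/P)^P$ sign vectors in $\{-,0,+\}^k$. Applying it round by round shows that, for a fixed seed, the $m$ procedures produce at most $2^{2P\Gamma}(8em/P)^{Pr}$ output vectors.

Choose a parameter $\theta_\tau$ for each $\tau$. For some seed, the fraction of correct outputs at $\theta_\tau$, averaged over $\tau$, is at least $0.6$. For this seed, at least one ninth of all $\tau$ agree with their output vector in at least $0.55m$ places. By Hoeffding's inequality, a single vector has such agreement with at most a fraction $e^{-m/200}$ of all $\tau$. Therefore
\[
e^{m/200}/9\le2^{2P\Gamma}(8em/P)^{Pr}.
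\]
Taking logarithms and using $\ln(m/P)\le\ln(400r)+m/(400rP)$ gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:elim}}

We process the layers upwards. An ordinary or averaging layer takes one round, which reads the signs of the arguments of $f$. A stochastic layer takes one round to select the pieces in \eqref{eq:stoch}, and one for the tests of its sampler. The output takes one round. It suffices to show that, given the earlier signs, each test is determined by the signs of $2^{O(P)}$ polynomials of degree $2^{O(P)}$ in the stated variable.

We eliminate layers from the test downwards. Suppose that a polynomial has degree $d$ in $\theta$, $S$ and the values or arguments of units. If its highest layer is ordinary, substituting for that layer at most doubles the degree.

Suppose instead that its highest layer is averaging. The value or argument of each unit in that layer is $G/\mu^2$, where $G$ has degree at most $4N+2$ in $\theta$, $S$ and the radicals. We substitute these expressions and multiply by $\mu^{2d}>0$. We then remove the $2N+1$ radicals one at a time. Each has the form $\sqrt g$, where $g\ge0$ is a polynomial of degree at most $N$ in $p$. Replacing $(\sqrt g)^2$ by $g$ brings a polynomial to the form $A+B\sqrt g$, with $A$ and $B$ free of this radical. Its sign is determined by the signs of
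\[
A,\qquad B,\qquad A^2-gB^2 .
\]
Give each radical weight $N$ and every other variable weight $1$. Each removal then triples the number of polynomials and at most doubles their weighted degree. Finally, we replace each $p_i$ by $0$, $1$ or $\alpha(\mathbf W_i\mathbf z+b_i)$, as the earlier signs dictate. Altogether, the pair of layers multiplies both the number of polynomials and their degree by $2^{O(N)}$.

The widths of all layers sum to at most $P$, so the total factor is $2^{O(P)}$. In case (i), we finish by applying ($*$) with at most $P2^P$ quantities $S_{j,\mathbf h}$. In case (ii), we stop at the averaging layer that reads $\nu$, whose values and arguments are affine in $\nu$ given the signs. \qed

\subsection{Proof of Lemma \ref{lem:sampler}}\label{sec:psampler}

Splitting a multinomial vector into a sparse part and a Gaussian part is a familiar device; see, e.g., \cite{DKT}. We need the Gaussian part without rounding, and we handle it by Lindeberg's replacement method. We use two classical facts. The total variation distance between $\Bin(M,\rho)$ and the Poisson law of mean $M\rho$ is at most $M\rho^2$ \cite{LeCam}. By the Berry--Esseen theorem \cite{Feller}, a binomial law of variance $v>0$ is within Kolmogorov distance $C/\sqrt v$ of the normal law with the same mean and variance.

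Let $n=2^N$ and $\lambda=\lceil C_1nQ/\delta\rceil^2$, where $C_1$ is a large constant. If $M\le\lambda^4$, we sample exactly, by comparing each $p_i$ with $M$ uniform seeds. This is a sampler of order $NM\le n\lambda^4$, with $\mu=1$ and constant $F_{\mathbf h}$. From now on $M>\lambda^4$. We work with the counts $K=M\nu$ and $\tilde K=M\tilde\nu$, and rescale $\mathcal A$ accordingly.

\medskip
\noindent\emph{The sampler.}
Call $\mathbf h$ \emph{rare} if $Mq_{\mathbf h}\le\lambda$, and \emph{common} otherwise. For each $\mathbf h$, the seed contains a standard normal variable $\xi_{\mathbf h}$ and the first $\lambda^2$ arrival times of a Poisson process of rate one. All the normal variables and processes are independent. For rare $\mathbf h$, let $\tilde K_{\mathbf h}$ be the number of its arrival times in $[0,Mq_{\mathbf h}]$. Put
\[
M'=M-\sum_{\mathbf h\text{ rare}}\tilde K_{\mathbf h},\qquad
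\mu=\sum_{\mathbf h\text{ common}}q_{\mathbf h},\qquad
\pi_{\mathbf h}=q_{\mathbf h}/\mu .
\]
We have $M'\ge M-n\lambda^2\ge M/2$, and $\mu>0$ because $M>n\lambda$. For common $\mathbf h$, let
\begin{equation}\label{eq:gauss}
\tilde K_{\mathbf h}=M'\pi_{\mathbf h}+\sqrt{M'}\Big(\sqrt{\pi_{\mathbf h}}\,\xi_{\mathbf h}-\pi_{\mathbf h}\sum_{\mathbf h'\text{ common}}\sqrt{\pi_{\mathbf h'}}\,\xi_{\mathbf h'}\Big).
\end{equation}
The rare set, the rare counts and $M'$ are determined by $n(\lambda^2+1)$ comparisons of the $q_{\mathbf h}$ with constants. Each $\sqrt{q_{\mathbf h}}$ is a product of $N$ radicals, so $\mu^2\tilde K_{\mathbf h}$ has degree at most $4N$ in the radicals. Hence this is a sampler of order at most $n\lambda^4\le(CnQ/\delta)^9$.

\medskip
\noindent\emph{The rare counts.}
Their true total is $\Bin(M,\rho)$ with $\rho\le n\lambda/M$. Given the total, the true rare counts have the same conditional law as independent Poisson variables of means $Mq_{\mathbf h}$. These two vectors are therefore within total variation distance $M\rho^2\le n^2/\lambda^2$. By Markov's inequality, truncation at $\lambda^2$ has an effect with probability at most $n/\lambda$. At a total cost of $2n/\lambda$, we may thus condition $K$ and $\tilde K$ on the same rare counts.

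\medskip
\noindent\emph{The common counts.}
The true common counts are now multinomial with parameters $(M',\pi)$. The vector \eqref{eq:gauss} is Gaussian, with the same mean and the same covariance $M'(\mathrm{diag}\,\pi-\pi\pi^\top)$. Every common $\mathbf h$ satisfies $M'\pi_{\mathbf h}\ge\lambda/2$.

Number the common patterns $1,\dots,k$ so that $\pi_k$ is the largest. For $j<k$, define
\[
M_j=M'-\sum_{i<j}K_i,\qquad
\sigma_j=\sum_{i\ge j}\pi_i,\qquad
\kappa_j=\frac{\pi_j}{\sigma_j}\le\frac12,\qquad
\Delta_j=K_j-\kappa_jM_j .
\]
Given $K_1,\dots,K_{j-1}$, the count $K_j$ is $\Bin(M_j,\kappa_j)$. So the $\Delta_j$ are martingale differences, with variances
\[
v_j=M'\pi_j(1-\kappa_j)\ge\lambda/4 .
\]
The vector $(K_1,\dots,K_k)$ is a fixed injective affine function of $(\Delta_1,\dots,\Delta_{k-1})$. If we apply this function to independent variables $G_j\sim\mathcal N(0,v_j)$ instead, we obtain a Gaussian vector with the same mean and covariance. It therefore has the law of \eqref{eq:gauss}.

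We replace $\Delta_j$ by $G_j$ for $j=k-1,\dots,1$, in this order. At step $j$, condition on $\Delta_1,\dots,\Delta_{j-1}$ and $G_{j+1},\dots,G_{k-1}$. The count vector then moves along a line as coordinate $j$ varies. Membership in $\mathcal A$ thus confines that coordinate to a union of at most $Q$ intervals. The step changes the probability by at most $2Q\,\E d_j$, where $d_j$ is the Kolmogorov distance between the conditional law of $\Delta_j$ and $\mathcal N(0,v_j)$.

The conditional variance of $\Delta_j$ is $w_jv_j$, where $w_j=M_j/(M'\sigma_j)$. We claim that
\[
d_j\le C\big(\lambda^{-1/2}+|w_j-1|\big).
\]
This is trivial if $|w_j-1|>1/2$. Otherwise it follows from the Berry--Esseen bound, because $\mathcal N(0,w_jv_j)$ and $\mathcal N(0,v_j)$ are within Kolmogorov distance $C|w_j-1|$. Since $M_j\sim\Bin(M',\sigma_j)$,
\[
\E|w_j-1|\le(M'\sigma_j)^{-1/2}\le(2/\lambda)^{1/2}.
\]
The total error is at most $2n/\lambda+CnQ/\sqrt\lambda$, which is at most $\delta$ when $C_1$ is large. \qed

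\section{Conclusion}

The sampled forward pass of Simplified-SFNN defines a model that can have exponentially more capacity than the exact one. The extra capacity comes from the integrality of sample counts and requires growing depth. Our constructions use large, precisely chosen parameters. They describe what the architecture can represent, and they do not conflict with the regularization observed in training \cite{Lee}. They do show that this effect cannot be explained by a smaller worst-case capacity per parameter.

Two questions remain open. The lower bound $P^2\log 2M$ uses shortcuts, and we do not know the order for plain networks at intermediate $M$. For depth $L$ and unlimited finite $M$, our bounds place the capacity between $c(P^2+2^{cL}P)$ and $2^{CL}P^2$, and the exact dependence on $L$ is unknown.

\begin{thebibliography}{99}\small
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
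\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.
\bibitem{DKT} C. Daskalakis, G. Kamath and C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. \emph{FOCS}, 2015.
\bibitem{PA22} A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. \emph{NeurIPS}, 2022.
\bibitem{PA23} A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. \emph{NeurIPS}, 2023.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Wiley, 1971.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
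\bibitem{Karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{LeCam} L. Le Cam. An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{Lee} K. Lee, J. Kim, S. Chong and J. Shin. Simplified stochastic feedforward neural networks. arXiv:1704.03188, 2017.
\bibitem{Maass} W. Maass. Neural nets with superlinear VC-dimension. \emph{Neural Computation}, 6, 1994.
\bibitem{MM} T. Merkh and G. Mont\'ufar. Stochastic feedforward neural networks: universal approximation. arXiv:1910.09763, 2019.
\bibitem{Neal} R. M. Neal. Learning stochastic feedforward networks. Technical report, University of Toronto, 1990.
\bibitem{PIA} Y. Perl, A. Itai and H. Avni. Interpolation search: a $\log\log N$ search. \emph{Comm. ACM}, 21, 1978.
\bibitem{Raiko} T. Raiko, M. Berglund, G. Alain and L. Dinh. Techniques for learning binary stochastic feedforward neural networks. \emph{ICLR}, 2015.
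\bibitem{ST} S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. \emph{JMLR}, 13, 2012.
\bibitem{SYZ} Z. Shen, H. Yang and S. Zhang. Neural network approximation: three hidden layers are enough. \emph{Neural Networks}, 141, 2021.
\bibitem{Coin} Y. Sieradzki, N. Hodos, G. Yehuda and A. Schuster. Coin-flipping neural networks. \emph{ICML}, 2022.
\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. AMS}, 133, 1968.
\bibitem{Yar} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\end{thebibliography}

\end{document}
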